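# Feedback autocratic strategies can lack long-run payoffs against finite automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback autocratic strategy keeps a running total, such as the payoff difference of two players, bounded by reacting to its sign. We ask whether the long-run average payoffs themselves exist when the opponent is a finite automaton. For memory-one zero-determinant strategies they always do. For feedback strategies, we show that they can fail to exist for almost all payoff parameters.

Let two or more symmetric prisoner's dilemmas be played in cyclic order, and let one player use the feedback strategy about the payoff difference. For Lebesgue-almost every choice of payoff matrices, there is a randomized finite automaton against which the expected average payoffs of both players oscillate forever. The automaton can be chosen so that the oscillation comes arbitrarily close to the payoffs of both mutual cooperation and mutual defection. The same holds almost everywhere in an open parameter region of the asymmetric periodic prisoner's dilemma. When exactly two symmetric games alternate, no deterministic automaton has this effect. The opponent in our proof uses the running total as a read-only tape, and runs on it a random walk with deeper and deeper traps.

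## 1. Introduction

The payoff in an undiscounted stochastic game [1] is a limit of time averages. If all players are finite automata, the play is a finite Markov chain and the limit exists. This fact underlies the usual comparison of strategies by their long-run payoffs.

Zero-determinant strategies fit this framework. They are memory-one strategies which enforce a linear relation between payoffs [2], and they have been extended to stochastic games [3, 4]. Another way to enforce such a relation is to react to the payoffs accumulated so far. This idea appears in Smale's plans [5, 6], in an early discussion of equalizers [7], and in cumulative reciprocity [8]. Ueda [9] recently formulated it for stochastic games under the name of feedback strategies. For deterministic transitions, he characterized when such a strategy is autocratic, that is, when it keeps its running total bounded.

A relation between average payoffs does not imply that these averages converge. Ueda [10] showed that zero-determinant strategies retain their control without convergence. In his example of nonconvergence, the opponent of Tit-for-Tat cooperates and defects in blocks of growing length, so it needs an unbounded clock. It is natural to ask whether convergence can fail when nobody has such a clock. A feedback autocratic strategy stores one bounded number and reveals only its sign. Does it have a long-run payoff against every finite automaton?

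Two lines of work in dynamics bear on this question. Against a deterministic automaton, the play is an orbit of an interval translation map, and results of Boshernitzan and Kornfeld [11] and Boshernitzan [12] apply. Against a randomized automaton, the play is a random walk in a quasi-periodic environment. Trapping is classical for independent environments [13]. Dolgopyat, Fayad and Saprykina [14] produced traps in quasi-periodic environments with Liouville frequencies, which form a null set. Our traps instead come from the power-law deviations of ergodic sums found by Zorich [15]. The use of such deviations to concentrate a measure is taken from the construction of wandering intervals by Camelier and Gutierrez [16] and by Marmi, Moussa and Yoccoz [17]. These works treat self-similar and typical interval exchanges, respectively. We need a one-parameter family and control of the parity of the trap depths, so we prove the concentration directly.

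In this paper, we answer the question in the negative. We give a condition under which the opponent can move the running total forward and backward along a circle rotation. Under this condition, and for almost every rotation number, an explicit randomized automaton makes the average payoff oscillate, provided that it can hold the play at two different payoff levels. We then apply the result to two kinds of periodic prisoner's dilemma, including the one studied in Ref. [9].

## 2. Preliminaries

### 2.1. Stochastic games

We consider two players with finite action sets and a finite set of environmental states. The game starts in a state $\sigma_1$. Throughout, the next state is a deterministic function of the current state $\sigma$ and the action profile $\boldsymbol a=(a_1,a_2)$. Both players observe states and actions. The one-shot payoff of player $p$ is $s_p(\boldsymbol a,\sigma)$, and we write

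$$\mathcal S_p(t):=\frac1t\sum_{t'=1}^{t}\mathbb E\left[s_p\left(\boldsymbol a^{(t')},\sigma^{(t')}\right)\right].$$

The *long-run payoff* of player $p$ exists if $\mathcal S_p(t)$ converges as $t\to\infty$.

**Definition 1.** A *finite automaton* is a strategy with finitely many internal states. The law of its action depends only on its internal state and the environmental state. The law of its next internal state depends only on these two states and the action profile. The automaton is *deterministic* if it uses no randomization.

### 2.2. Feedback autocratic strategies

We follow Ref. [9]. For a real function $B(\boldsymbol a,\sigma)$, we call

$$\Lambda_t:=\sum_{t'=1}^{t}B\left(\boldsymbol a^{(t')},\sigma^{(t')}\right),\qquad \Lambda_0:=0,$$

the *balance*. Let $\overline a(\sigma)$ maximize $\min_{a_2}B$, and let $\underline a(\sigma)$ minimize $\max_{a_2}B$, over the actions of player 1 in state $\sigma$. These actions are assumed to be unique.

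**Definition 2.** The *feedback strategy* of player 1 about $B$ plays $\overline a(\sigma^{(t)})$ in round $t\ge1$ if $\Lambda_{t-1}\le0$, and $\underline a(\sigma^{(t)})$ otherwise. It is *fair* if $B=s_1-s_2$. It is *autocratic* if $|\mathbb E[\Lambda_t]|$ is bounded by a constant $\Delta$, uniformly in $t$, in the strategy of player 2 and in the initial condition.

Player 1 uses the feedback strategy in all that follows.

## 3. Results

### 3.1. Existence of long-run payoffs

We first record two cases of convergence. Both follow quickly from known results.

**Theorem 1.** *Suppose that the feedback strategy is autocratic, and let $V$ be the $\mathbb Q$-vector space spanned by the values of $B$.*

1. *If $\dim V\le1$, the long-run payoffs exist against every finite automaton.*
2. *If $\dim V=2$, they exist against every deterministic finite automaton.*

*Proof.* Every possible play results from a pure strategy of player 2, so $|\Lambda_t|\le\Delta$ on every play. In the first case the balance takes finitely many values, and the play is a finite Markov chain.

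In the second case, choose $c\in V$ with $c>\Delta$, and reduce the balance modulo $2c$ into $(-c,c]$. This does not alter the actual play. Place one copy of $(-c,c]$ for each pair of internal and environmental states side by side. One round is then a piecewise translation of an interval, with all endpoints and translations in $V$.

When these data span a space of dimension at most two over $\mathbb Q$, the successive images of the interval stabilize after finitely many steps [11]. The map sends the final image, a finite union of half-open intervals, onto itself. It is therefore an interval exchange there, and it splits into periodic and minimal components. A minimal interval exchange whose lengths span a two-dimensional space over $\mathbb Q$ is uniquely ergodic [12]. Hence the time average of every step function converges along every orbit. ∎

### 3.2. Nonexistence condition

Fix an integer $L$. A *routine* is a sequence of $L$ actions of player 2.

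**Assumption 1.** We have $\overline a(\sigma_1)\ne\underline a(\sigma_1)$. Moreover, there are numbers $\beta_1>\beta_2>0$ and six routines, not necessarily distinct, such that each filled entry of Table 1 has the following property. If the routine starts in $\sigma_1$ with the balance in the indicated interval, then the resulting $L$ rounds are the same for all balances in that interval, the state returns to $\sigma_1$, and the balance changes by the entry.

*Table 1. Change of the balance during a routine.*

| Initial balance | Up | Down | Add | Sub | Rest$_-$ | Rest$_+$ |
|---|---|---|---|---|---|---|
| $(-\beta_1,0]$ | $+\beta_1$ | $0$ | $+\beta_2$ | | $0$ | |
| $(0,\beta_1]$ | $0$ | $-\beta_1$ | | $-\beta_2$ | | $0$ |

We put $\alpha:=\beta_2/\beta_1$, and write $\rho_\pm$ for the payoff per round of player 1 during Rest$_\pm$. We now construct the opponent.

*The tape.* Between the sites $x$ and $x+1$ of $\mathbb Z$, write the letter

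$$\omega_x:=\lfloor(x+1)\alpha\rfloor-\lfloor x\alpha\rfloor\in\{0,1\}.$$

We represent site $x$ by the balance $-\beta_1\{x\alpha\}$, where braces denote the fractional part. The game starts at site 0. Player 2 has three moves, each made of three routines.

- *Right* is (Up, Sub, Down). After Sub the balance is $\beta_1(1-\{x\alpha\}-\alpha)$, which is positive exactly when $\omega_x=0$. The move ends at site $x+1$.
- *Left* is (Add, Down, Down). After Add the balance is $\beta_1(\alpha-\{x\alpha\})$, which is positive exactly when $\omega_{x-1}=1$. The move ends at site $x-1$.
- *Stay* is (Down, Down, Down).

The first action of player 1 in a routine reveals the sign of the balance. Therefore player 2 learns each letter that it crosses.

*The potential.* We assign to each site a *sheet* $\theta(x)\in\{1,2,3\}$ and a *potential* $W(x)\in\mathbb Z$. We set $\theta(0)=1$ and $W(0)=0$, and use Table 2. Each letter permutes the sheets, so the table also determines these values to the left of 0.

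*Table 2. The pair $(\theta(x+1),\,W(x+1)-W(x))$.*

| | $\theta(x)=1$ | $\theta(x)=2$ | $\theta(x)=3$ |
|---|---|---|---|
| $\omega_x=0$ | $(1,+1)$ | $(3,-1)$ | $(2,0)$ |
| $\omega_x=1$ | $(3,0)$ | $(2,0)$ | $(1,0)$ |

*The automaton.* For $0<\varepsilon<1$ and an integer $n\ge1$, the automaton $\mathcal M(\varepsilon,n)$ repeats the following cycle of $n+8$ routines, where $x$ is the current site.

1. If $W(x)$ is even, it plays Up, then Rest$_+$ $n$ times, then Down. If $W(x)$ is odd, it plays Up, then Down, then Rest$_-$ $n$ times.
2. It makes the move Left or Right, each with probability $1/2$.
3. If $W$ has increased, it moves back with probability $1-\varepsilon$. In all other cases it makes the move Stay.

It needs to store only the sheet, the parity of $W$, and finitely many data about the current cycle. It stores neither $x$ nor $\alpha$.

**Theorem 2.** *There is a set $\mathcal E\subset(0,1)$ of full Lebesgue measure, independent of the game, with the following property. Suppose that Assumption 1 holds with $\alpha\in\mathcal E$ and $\rho_+>\rho_-$.*

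1. *For all but countably many $\varepsilon\in(0,1)$ and all $n\ge1$, player 1 has no long-run payoff against $\mathcal M(\varepsilon,n)$.*
2. *For every $\eta>0$, all sufficiently large $n$ and all sufficiently small $\varepsilon$,*

$$\limsup_{t\to\infty}\mathcal S_1(t)\ge\rho_+-\eta,\qquad\liminf_{t\to\infty}\mathcal S_1(t)\le\rho_-+\eta.$$

*Proof.* Let $Z_m$ be the site after $m$ cycles. This is a Markov chain with $Z_0=0$ and

$$\Pr(Z_{m+1}=x\pm1\mid Z_m=x)=\tfrac12\min\left\{1,\varepsilon^{W(x\pm1)-W(x)}\right\},\tag{1}$$

which stays at $x$ with the remaining probability.

Call a function of $x$ *local* if it depends only on $(\theta(x),\omega_{x-1},\omega_x)$. By Assumption 1, the expected total payoff of player 1 in a cycle starting at $x$ is

$$\varphi(x)+nL\left(\frac{\rho_++\rho_-}2+\frac{\rho_+-\rho_-}2(-1)^{W(x)}\right).$$

Here $\varphi$ is the contribution of the eight routines other than the rests. It is local, and $|\varphi|\le8L\max|s_1|$.

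Let $\mathcal E$ be the set of $\alpha$ for which Lemma 1 in Appendix A holds. That lemma provides times $M_i\to\infty$ and a holomorphic function $F$ on the unit disc with $F(0)=1$. At $t_i=(n+8)LM_i$ it gives

$$\mathcal S_1(t_i)=\frac{\bar\varphi}{(n+8)L}+\frac n{n+8}\left(\frac{\rho_++\rho_-}2+(-1)^i\,\frac{\rho_+-\rho_-}2\,\frac{F(-\varepsilon)}{F(\varepsilon)}\right)+o(1),$$

where $\bar\varphi$ is independent of $i$ and $|\bar\varphi|\le8L\max|s_1|$. The limits along even and odd $i$ differ unless $F(-\varepsilon)=0$. Since $F$ has at most countably many zeros, the first statement follows. The second follows because $F(-\varepsilon)/F(\varepsilon)\to1$ as $\varepsilon\to0$. ∎

### 3.3. Cycles of symmetric prisoner's dilemmas

Let $L\ge2$ states occur in the cyclic order $\sigma_1,\dots,\sigma_L$, whatever the actions. In state $\sigma_l$, the players choose $C$ or $D$ in a symmetric prisoner's dilemma with payoffs $T_l>R_l>P_l>S_l$. We write $\bar R$ and $\bar P$ for the means of $R_l$ and $P_l$ over $l$.

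For $B=s_1-s_2$, we have $B=0$ at $(C,C)$ and $(D,D)$, $B=T_l-S_l$ at $(D,C)$, and $B=-(T_l-S_l)$ at $(C,D)$. Thus $\overline a=D$ and $\underline a=C$. The fair feedback strategy cooperates exactly when player 1 is ahead. It is autocratic, with $|\Lambda_t|\le\max_l(T_l-S_l)$.

**Theorem 3.** *Fix $L\ge2$, and let player 1 use the fair feedback strategy in this game.*

1. *For almost every choice of payoffs and every $\eta>0$, there is a randomized finite automaton against which*

$$\limsup_{t\to\infty}\mathcal S_p(t)\ge\bar R-\eta,\qquad\liminf_{t\to\infty}\mathcal S_p(t)\le\bar P+\eta\qquad(p=1,2).\tag{2}$$

2. *There is a single randomized finite automaton against which neither player has a long-run payoff, for almost every choice of payoffs with $T_1-S_1>T_L-S_L$.*
3. *If $L=2$, the long-run payoffs exist against every deterministic finite automaton, for every choice of payoffs.*

*Proof.* Suppose first that $\beta_1:=T_1-S_1$ exceeds $\beta_2:=T_L-S_L$. Take

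$$\text{Up}=\text{Rest}_+=C^L,\qquad\text{Down}=\text{Rest}_-=D^L,\qquad\text{Add}=D^{L-1}C,\qquad\text{Sub}=C^{L-1}D.$$

Let the balance in $\sigma_1$ lie in $(-\beta_1,\beta_1]$. It is positive after this round if player 2 chooses $C$, and nonpositive if player 2 chooses $D$. It then stays unchanged while player 2 repeats that action. This gives Table 1, with $\rho_+=\bar R$ and $\rho_-=\bar P$.

For almost every choice of payoffs, $\beta_2/\beta_1\in\mathcal E$. Theorem 2 gives Eq. (2) for player 1, and $\mathcal S_1(t)-\mathcal S_2(t)\to0$ gives it for player 2.

In general, unless all $T_l-S_l$ are equal, some state has a larger value of $T_l-S_l$ than its cyclic predecessor. Player 2 defects until this state occurs, which leaves the balance at 0. We then relabel the states. This proves the first statement.

The routines do not depend on the payoffs. Consider the Borel set of pairs (payoffs with $\beta_1>\beta_2$, $\varepsilon$) for which the limit exists against $\mathcal M(\varepsilon,1)$. By Theorem 2, its section is countable for almost every choice of payoffs. By Fubini's theorem, almost every $\varepsilon$ gives an automaton as in the second statement.

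The third statement follows from Theorem 1. ∎

### 3.4. Periodic prisoner's dilemma

We next consider the asymmetric game of Refs. [3, 4, 9]. Two states alternate. The payoffs in $\sigma_1$ are given in Table 3, where $\bar T>\bar R>\bar P>\bar S$. The payoffs in $\sigma_2$ are obtained by reversing the signs of $\delta_R,\delta_S,\delta_T,\delta_P$.

*Table 3. Payoffs in state $\sigma_1$.*

| | $C$ | $D$ |
|---|---|---|
| $C$ | $\bar R+\delta_R,\ \bar R-\delta_R$ | $\bar S+\delta_S,\ \bar T-\delta_T$ |
| $D$ | $\bar T+\delta_T,\ \bar S-\delta_S$ | $\bar P+\delta_P,\ \bar P-\delta_P$ |

Put $\delta:=\delta_S+\delta_T$, $D_1:=\bar S-\bar T+\delta$ and $D_2:=\bar T-\bar S+\delta$. We consider the open region

$$D_1<2\delta_P<\min\{0,2\delta\},\qquad\max\{0,2\delta\}<2\delta_R<D_2.\tag{3}$$

It contains games arbitrarily close to any ordinary prisoner's dilemma. It lies in case 9 of Ref. [9], where the fair feedback strategy is autocratic and a fair memory-one zero-determinant strategy also exists.

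**Theorem 4.** *Let player 1 use the fair feedback strategy. For almost every game in the region (3) and every $\eta>0$, there is a randomized finite automaton against which Eq. (2) holds.*

*Proof.* In the order $(C,C),(C,D),(D,C),(D,D)$, the values of $B$ are

$$(2\delta_R,\ D_1,\ D_2,\ 2\delta_P)\ \text{ in }\sigma_1,\qquad(-2\delta_R,\ -D_2,\ -D_1,\ -2\delta_P)\ \text{ in }\sigma_2.$$

Hence $\overline a=D$ and $\underline a=C$ in both states. Put $\beta:=D_2-2\delta_R$ and $\beta':=2\delta_P-D_1$. By Eq. (3), both lie strictly between 0 and $\min\{D_2,-D_1\}$.

Suppose that $|\Lambda|\le\max\{\beta,\beta'\}$ in $\sigma_1$. The balance after this round is positive if player 2 chooses $C$, and negative if player 2 chooses $D$. The change over two rounds is therefore as follows.

| Actions of player 2 | $CC$ | $CD$ | $DC$ | $DD$ |
|---|---|---|---|---|
| $\Lambda\le0$ | $+\beta$ | $0$ | $+\beta'$ | $0$ |
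| $\Lambda>0$ | $0$ | $-\beta$ | $0$ | $-\beta'$ |

If $\beta>\beta'$, take (Up, Down, Add, Sub) $=(CC,CD,DC,DD)$. If $\beta'>\beta$, take $(DC,DD,CC,CD)$. In both cases take Rest$_+=CC$ and Rest$_-=DD$. Then Assumption 1 holds with $\rho_+=\bar R$ and $\rho_-=\bar P$. The ratio $\min\{\beta,\beta'\}/\max\{\beta,\beta'\}$ lies in $\mathcal E$ for almost every game. Theorem 2 and $\mathcal S_1(t)-\mathcal S_2(t)\to0$ complete the proof. ∎

## 4. Concluding remarks

We have shown that a fair feedback strategy can keep the payoff difference bounded while neither payoff has a long-run average, even though the opponent is a finite automaton. In the two families above, such an opponent exists for almost all parameters. We close with three remarks.

The first remark concerns the comparison with finite-memory control. In the region (3), a memory-one strategy enforces the same relation. In Section 3.3, Tit-for-Tat played separately in each state does so, because the payoff difference in each state telescopes. These strategies have long-run payoffs against all finite automata. Thus two strategies which enforce the same relation can differ in whether their payoffs are defined.

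The second remark concerns the scope of Assumption 1. It requires both steps to be reversible. Our construction does not cover the stochastic prisoner's dilemma of Ref. [18], also studied in Ref. [9]. There the fair feedback strategy returns to the good state only with a positive balance, so the step belonging to that state is not reversible. We leave randomized opponents in that game open. For the fair strategy in the ordinary repeated prisoner's dilemma, Theorem 1 gives convergence.

The third remark concerns robustness. The result is asymptotic and assumes play without errors. By Theorem 1, rounding the values of $B$ to rationals restores convergence as long as the strategy remains autocratic. We do not know whether implementation errors also restore it.

## Appendix A. Lemma

**Lemma 1.** *For almost every $\alpha\in(0,1)$ there is a holomorphic function $F$ on the unit disc, with $F(0)=1$ and $F\ge1$ on $[0,1)$, such that the following holds. For every $\varepsilon\in(0,1)$ there are integers $M_i\to\infty$ for which the chain (1) satisfies:*

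1. *$M_i^{-1}\sum_{m<M_i}\mathbb E[\varphi(Z_m)]$ converges for every local function $\varphi$;*
2. *$(-1)^iM_i^{-1}\sum_{m<M_i}\mathbb E[(-1)^{W(Z_m)}]\to F(-\varepsilon)/F(\varepsilon)$.*

At suitable scales, the walk is caught in a V-shaped valley of $W$. We show that such scales are frequent, that the depth of the valley takes both parities, and that the distribution of heights above the bottom converges.

Below, $\alpha$ is irrational. In Sections A.1–A.4, probability refers to Lebesgue measure on $\alpha$. The norm of a vector is the maximum norm.

### A.1. Renormalization of the tape

Let $|p|$ be the length of a word $p$, and let $\langle p\rangle$ be its frequency of the letter 1. Start from $(u,v)=(0,1)$. Repeatedly replace $(u,v)$ by $(u,uv)$ if $\alpha<\langle uv\rangle$, and by $(uv,v)$ otherwise. This generates the Christoffel pairs [19], which have two standard properties.

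- **(C1)** The pair $(u,v)$ is reached exactly when $\langle u\rangle<\alpha<\langle v\rangle$. This interval has length $1/(|u||v|)$.
- **(C2)** The tape is then a concatenation of copies of $u$ and $v$, in which a copy of $v$ ends at site 0 and a copy of $u$ starts there.

To check (C2), put $\delta_u=|u|(\alpha-\langle u\rangle)$ and $\delta_v=|v|(\langle v\rangle-\alpha)$. By induction, the first return of the rotation to $[0,\delta_u+\delta_v)$ reads $u$ and adds $\delta_u$ on $[0,\delta_v)$. On the rest it reads $v$ and subtracts $\delta_v$.

We keep only the pairs in which both lengths are odd. One such pair leads to the next by one of the *steps*

$$\ell_k:(u,v)\mapsto\left(u(uv)^{k-1},\,u(uv)^k\right),\qquad r_k:(u,v)\mapsto\left((uv)^kv,\,(uv)^{k-1}v\right),$$

where $k\ge1$. A *stage* is a finite sequence of steps with $k=1$, possibly empty, followed by one step with $k\ge2$. Let $(u_j,v_j)$ be the pair after $j$ stages. Let $N_j$ be the number of factors $u_j,v_j$ in $u_{j+1}v_{j+1}$. It depends only on stage $j+1$.

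We claim that the first stage ends almost surely and that

$$\mathbb E[\log N_0]<\infty.\tag{4}$$

Divide its steps with $k=1$ into maximal blocks of equal steps. After the first step of an $\ell_1$-block we have $|v|\le3|u|$. By (C1), at least $n$ further steps $\ell_1$ follow with probability

$$\frac{|v|}{|v|+2n|u|}\le\frac3{3+2n}.$$

From any pair, the steps with $k>n$ fill an interval of length

$$\frac{2n+1}{|u(uv)^n|\,|(uv)^nv|}.$$

If $|u|\le|v|$, the value at $n=1$ is at least the length $1/((|u|+2|v|)|v|)$ belonging to $r_1$. So when an $\ell_1$-block ends, the next step ends the stage with probability at least $1/2$. The same estimates hold for $r_1$-blocks. The displayed length also shows that the final step has $k>n$ with conditional probability at most $4/n$.

A block of $n$ steps multiplies $|u|+|v|$ by at most $2n+1$, and the final step multiplies it by at most $2k+1$. The logarithm of each factor has bounded conditional mean, and the number of blocks has finite mean. This proves the claim.

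At the end of a stage, $1/2\le|u|/|v|\le2$. By (C1), any two finite strings $\tau,\tau'$ of stages therefore satisfy

$$\tfrac12\Pr[\tau]\Pr[\tau']\le\Pr[\tau\tau']\le2\Pr[\tau]\Pr[\tau'].\tag{5}$$

Averaging the shifted laws gives a shift-invariant law on sequences of stages, with density between $1/2$ and $2$. This law has bounded distortion, meaning that it satisfies Eq. (5) with another constant. In particular, it is ergodic. By Birkhoff's theorem, $j^{-1}\sum_{i<j}\log N_i$ converges almost surely to a finite limit. Hence

$$\log|u_j|=O(j),\qquad\log N_j=o(j),\qquad\log\frac{|u_{j'}|}{|u_j|}=o(j)\ \text{ if } j'/j\to1.\tag{6}$$

### A.2. Renormalization of the potential

Let $h(p,\theta)$ be the change of potential along a word $p$ entered on sheet $\theta$. We call it the *weight*. The three weights of any word sum to zero, since this holds for the letters.

Suppose that $u$ and $v$ act on the sheets as distinct transpositions, as the letters do. Let $\theta_u$ and $\theta_v$ be their fixed sheets, and let $\theta_*$ be the third. Put

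$$X:=h(u,\theta_u),\qquad Y:=-h(v,\theta_v),\qquad w:=(X,Y)^{\mathsf T}.$$

Then $u$ exchanges $\theta_v$ and $\theta_*$, and these two weights sum to $-X$. Likewise, $v$ exchanges $\theta_u$ and $\theta_*$, and these two weights sum to $Y$. The word $(uv)^3$ fixes every sheet with weight zero. Following the sheets gives the fixed sheet and its weight for each new word.

| $k \bmod 3$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $u(uv)^k$ | $\theta_u,\ X$ | $\theta_v,\ -X-Y$ | $\theta_*,\ Y$ |
| $(uv)^kv$ | $\theta_v,\ -Y$ | $\theta_u,\ X+Y$ | $\theta_*,\ -X$ |

Thus every step again produces distinct transpositions. It changes $(X,Y)$ as follows.

| $k \bmod 3$ | $1$ | $2$ | $0$ |
|---|---|---|---|
| $\ell_k$ | $(X,\ X+Y)$ | $(-X-Y,\ -Y)$ | $(Y,\ -X)$ |
| $r_k$ | $(X+Y,\ Y)$ | $(-X,\ -X-Y)$ | $(-Y,\ X)$ |

After $j$ stages we have $w_j=\Pi_jw_0$, where $w_0=(1,0)^{\mathsf T}$ and $\Pi_j\in SL_2(\mathbb Z)$. In particular, $X_j$ and $Y_j$ are coprime. We will use two consequences of the tables.

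- **(S1)** The matrices of the one-step stages $\ell_2$ and $\ell_3$ generate $SL_2(\mathbb Z)$ as a monoid. Indeed, they are $-\mathsf U$ and $\mathsf V$ for the standard generators $\mathsf U=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\mathsf V=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, which satisfy $\mathsf V^2=-1$ and $(\mathsf{VU})^3=1$.
- **(S2)** The string $\ell_3^4$ fixes $w$ and permutes the names $\theta_u,\theta_v,\theta_*$ by a 3-cycle.

For the pair $(u,v)=(u_j,v_j)$, choose a function $c_j$ on the sheets such that

$$c_j(\theta_v)-c_j(\theta_*)=h(u,\theta_*),\qquad c_j(\theta_u)-c_j(\theta_*)=h(v,\theta_*).$$

If $u$ or $v$ leads from $\theta$ to $\theta'$, its weight is $c_j(\theta')-c_j(\theta)$ plus one of $0,\pm X_j,\pm Y_j$. This gives the following property.

- **(W1)** If a concatenation of $N$ words $u_j,v_j$ returns to its initial sheet, its weight is $\gamma w_j$ for an integer row vector $\gamma$ with $\|\gamma\|\le N$.

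Normalize $c_0=0$, and let $c_{j+1}$ agree with $c_j$ on the sheet $\theta_*$ of the new pair. Then $|c_{j+1}-c_j|\le N_j\|w_j\|$ on all sheets.

Let $b_j$ be the maximum of $|c_j(\theta)+h(p,\theta)|$ over all sheets $\theta$ and all prefixes $p$ of $u_j$ or $v_j$. A prefix of a new word consists of at most $N_j$ old words and a prefix of an old word. Hence $b_0=1$ and $b_{j+1}\le b_j+2N_j\|w_j\|$. With

$$H_j:=2+4\sum_{i<j}N_i\|w_i\|,$$

we obtain a second property.

- **(W2)** Along $u_j$ or $v_j$, entered on any sheet, any two values of the potential differ by at most $H_j$. In particular, $\|w_j\|\le H_j$.

### A.3. Growth and separation of weights

We use the simplicity criterion of Avila and Viana [20]; see also Ref. [21, Theorem 2.17]. For $SL_2(\mathbb R)$ it gives the following statement. Consider a full shift on a countable alphabet, with an invariant law of bounded distortion. Assign a matrix to each symbol, and assume that the logarithm of its norm is integrable. If the generated monoid is unbounded, and can move any line off any finite set of lines, then the top Lyapunov exponent $\lambda$ is positive.

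Our symbols are the stages. Integrability follows from the proof of Eq. (4), since a block of $n$ steps has norm $n+1$ and a final step has norm at most 2. The conditions on the monoid follow from (S1). Hence $\lambda>0$.

By Oseledets' theorem, almost surely one line is contracted by $\Pi_j$ at rate $e^{-\lambda j+o(j)}$, and all other vectors grow at rate $e^{\lambda j+o(j)}$. The nonzero integer vectors $w_j$ cannot tend to zero. Together with Eq. (6), this yields

$$\|w_j\|=e^{\lambda j+o(j)},\qquad H_j=e^{\lambda j+o(j)}.\tag{7}$$

**Lemma 2.** *Almost surely, for all large $j$, every nonzero integer row vector $\gamma$ with $\|\gamma\|\le e^{\lambda j/4}$ satisfies $|\gamma w_j|>e^{\lambda j/4}$.*

*Proof.* Choose $y_0$ on the contracted line with $\det(w_0,y_0)=1$, and put $y_j=\Pi_jy_0$. Let $i=\lfloor j/2\rfloor$ and $\gamma'=\gamma\Pi_j\Pi_i^{-1}$. This is a nonzero integer vector, so $|\gamma'\xi|\ge1$ for some coordinate vector $\xi$. Applying $\gamma'$ to

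$$\xi=\det(\xi,y_i)\,w_i+\det(w_i,\xi)\,y_i$$

gives

$$1\le\|y_i\|\,|\gamma w_j|+\|w_i\|\,|\gamma y_j|.$$

The last term is at most $e^{-\lambda j/4+o(j)}$, uniformly in $\gamma$. Therefore $|\gamma w_j|\ge e^{\lambda j/2-o(j)}$. ∎

### A.4. Frequent traps of either parity

Let $k_0$ be a constant integer, to be fixed below. We call $j$ a *trap index* if the pair $(u,v)=(u_j,v_j)$ satisfies the following conditions.

1. $X_j$ is positive and odd, and $k_0X_j\ge200H_j$.
2. The sheet of site 0 is $\theta_v$.
3. The next stage is $\ell_1^kr_2$, read from left to right, with $k\in\{k_0,k_0+1\}$.

Consider the word $u^{k_0}vu^{k_0}$, with $v$ entered on $\theta_*$. Let $d_j$ be the minimum of the potential along it, measured from the start of $v$. The *depth* of a trap index is

$$\mu_j:=-kX_j+h(u,\theta_v)+d_j.\tag{8}$$

Since $X_j$ is odd, the two choices of $k$ give depths of opposite parity.

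**Lemma 3.** *For a suitable $k_0$, almost surely there are trap indices $j_1<j_2<\cdots$ with*

$$j_{i+1}-j_i\to\infty,\qquad j_{i+1}/j_i\to1,\qquad\mu_{j_i}\equiv i\pmod2.$$

*Proof.* We begin with a counting argument of Pliss type. By Eq. (4), we can choose $K>1$ so that the mean of $\log(1+4N_0/K)$ under the invariant law is less than $\lambda/2$. Call $j$ *good* if $H_j\le K\|w_j\|$. By the definition of $H_j$ and by (W2),

$$\log\frac{H_{j+1}}{H_j}\le\log\left(1+\frac{4N_j}K\right)+\mathbf 1\{j\text{ is good}\}\log K.$$

Fix $\kappa>0$ and sum over $J\le j<(1+\kappa)J$. By Eq. (7) and Birkhoff's theorem, this range contains at least $\lambda\kappa J/(2\log K)-o(J)$ good indices.

Let $j$ be good. Since $X_j$ and $Y_j$ are coprime, one of $\max\{|X_j|,|Y_j|\}$ and $|X_j|+|Y_j|$ is odd. By (S1), a string of stages from a fixed finite list makes this number the new value of $X$. By (S2), at most eight more stages make $\theta_v$ the sheet of site 0, without changing the resulting $X$.

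At that point $X\ge\|w_j\|$ and $H\le(K+C)\|w_j\|$, for an absolute constant $C$. We set $k_0=\lceil200(K+C)\rceil$. Appending $\ell_1^kr_2$ with the appropriate $k$ produces a trap index whose depth has any prescribed parity.

Fix the parity. Let $E_j$ be the event that $j$ is good and that the string just described follows. These strings come from a finite list, so their lengths are at most a constant $b$. Let $\mathcal F_j$ be generated by the first $j$ stages. Goodness of $j$ is $\mathcal F_j$-measurable. By Eq. (5), $\Pr(E_j\mid\mathcal F_j)$ is bounded below by a positive constant when $j$ is good.

Since $E_j\in\mathcal F_{j+b}$, the variables $\mathbf 1_{E_j}-\Pr(E_j\mid\mathcal F_j)$ are bounded martingale differences along each residue class modulo $b$. Their sum over $j<J$ is almost surely $o(J)$.

Consequently, almost surely, for every rational $\kappa>0$ and all large $J$, the range $[J,(1+\kappa)J+b]$ contains trap indices with depths of both parities. Let $j_1$ be a trap index of odd depth. Let $j_{i+1}$ be the first trap index after $j_i+\sqrt{j_i}$ whose depth has the required parity. ∎

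From now on, we fix an $\alpha$ for which all the almost sure statements above hold.

### A.5. Shape of the traps

Let $j$ be a trap index. We omit the subscript $j$ and put $q=|u|$. Thus $q/2\le|v|\le2q$, $X\le H$ and $kX\ge200H$.

The next stage passes through the Christoffel pair $(u^{2k+1}v,\,u^{2k}v)$. By (C2), the tape consists of *runs* $u^{2k}$ or $u^{2k+1}$, separated by single copies of $v$.

A run entered on $\theta_u$ is *rising*: within it, $W(x+2q)=W(x)+2X$. Any other run is *falling*: within it, $W(x+2q)=W(x)-X$. A copy of $v$ entered on $\theta_*$ joins a falling run to a rising run, and we call its left endpoint a *well*. Every other copy of $v$ is followed by a falling run.

For a well $z$, put

$$U(z):=[z-kq,\ z+|v|+kq].$$

These intervals are disjoint, since at least two runs lie between consecutive wells. Translation from one well to another preserves the sheets, the adjacent letters and the increments of $W$ on these intervals.

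Let $\bar W$ be the continuous function with $\bar W(0)=0$ which has slope $X/q$ on rising runs, slope $-X/(2q)$ on falling runs, and slope 0 on the copies of $v$. Between two sites of one run, the increments of $W$ and $\bar W$ differ by at most $5H$. Indeed, they agree over multiples of $2q$, and over the remainder their absolute values are at most $3H$ and $2H$. Over a stretch contained in two adjacent runs and the $v$ between them, the increments therefore differ by at most $11H$.

We need the following descent property.

- **(D)** If $x$ lies in no $U(z)$, there is a site $x'$ with $|x'-x|\le2kq$ and $W(x')\le W(x)-H$.

To prove it, go left if $x$ is in a rising run, and go right otherwise, until a distance $kq$ has been covered within runs. No well is met, and at most one copy of $v$ is crossed. Thus $\bar W$ drops by at least $kX/2\ge100H$, and $W$ drops by at least $89H$.

By (C2), the tape around site 0, marked by a dot, reads

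$$u^{2k}v\,.\,u^{2k+1}v\,u^{2k}.$$

Let $I$ be the interval of sites carrying this word. Since site 0 has sheet $\theta_v$, the first two runs fall and the third rises. Hence $z_0=(2k+1)q$ is a well, and $W(z_0)=-kX+h(u,\theta_v)$.

On $I$, we have $|W-\bar W|\le11H$. The function $\bar W$ is nonincreasing up to $z_0$ and nondecreasing afterwards. Its values at the two ends of $I$ are $kX$ and $(k-\frac12)X$. We obtain three properties.

- **(T1)** $W\ge188H$ at both ends of $I$.
- **(T2)** If $x\in I$ and $x'$ lies between $x$ and $z_0$, then $W(x')\le W(x)+22H$.
- **(T3)** Every $x\in I$ with $W(x)<\min_IW+H$ lies within distance $k_0q/4$ of the copy of $v$ at $z_0$.

For (T3), such a site has $\bar W(x)<\bar W(z_0)+23H$. Its distance is therefore at most $46Hq/X<k_0q/4$.

By (T3) and Eq. (8), $\min_IW=\mu$. Moreover, $\min_{U(z)}W=W(z)+d$ for every well $z$.

The next lemma says that the bottom of each trap consists of exact copies of the bottom of the previous one.

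**Lemma 4.** *Let $j=j_i$ with $i$ large, and put $G=e^{\lambda j/4}$. Let primes refer to $j_{i+1}$. Define*

$$\Phi=\{x\in I:W(x)<\mu+G\},\qquad\Phi'=\{x\in I':W(x)<\mu'+G\}.$$

*Then $\Phi'$ is a disjoint union of translates of $\Phi$. The translations preserve all local functions, and carry $W-\mu$ to $W-\mu'$.*

*Proof.* For large $i$, Eq. (7) gives $G\le H\le H'$. Also $q'/q\to\infty$. By (T3), each $x\in\Phi'$ is at distance at least $k'q'\ge3kq$ from the ends of $I'$.

All sites within distance $3kq$ of $x$ therefore have potential at least $\mu'>W(x)-H$. By (D), $x\in U(z)$ for a well $z$ of index $j$. This interval has diameter at most $3kq$, so it lies in $I'$. It follows that

$$\mu'\le W(z)+d\le W(x)<\mu'+G.$$

Taking $x$ to be a minimizer gives a well $z^*\in I'$ with $W(z^*)+d=\mu'$.

Both $z$ and $z^*$ have sheet $\theta_*$. They are separated by at most $2|I'|/q$ words $u,v$, and this number is $e^{o(j)}$ by Eq. (6). By (W1) and Lemma 2, either $W(z)=W(z^*)$ or $|W(z)-W(z^*)|>G$. The displayed inequality excludes the second case.

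Hence $W(z)+d=\mu'$, and $\Phi'\cap U(z)=\Phi+(z-z_0)$. The intervals $U(z)$ are disjoint, which proves the lemma. ∎

### A.6. Proof of Lemma 1

We now write $I_i$, $\mu_i$ and $G_i$ for the quantities belonging to $j_i$. Let $\nu_i$ be the number of minimizers of $W$ in $I_i$. For a local function $\varphi$, define the polynomial

$$F_i^\varphi(\zeta):=\frac1{\nu_i}\sum_{x\in I_i}\varphi(x)\,\zeta^{W(x)-\mu_i}.$$

The number of translates in Lemma 4 is $\nu_{i+1}/\nu_i$. Therefore $F_i^\varphi$ and $F_{i+1}^\varphi$ have the same coefficients in all degrees below $G_i$. For large $i$ and $|\zeta|<1$, we obtain

$$\left|F_{i+1}^\varphi(\zeta)-F_i^\varphi(\zeta)\right|\le2\max|\varphi|\,|I_{i+1}|\,|\zeta|^{G_i}.$$

Here $|I_{i+1}|=e^{O(j_i)}$ and $G_i=e^{\lambda j_i/4}$. Hence $F_i^\varphi$ converges uniformly on compact subsets of the unit disc to a holomorphic function $F^\varphi$. We put $F=F^1$. Then $F(0)=1$ and $F\ge1$ on $[0,1)$.

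Fix $\varepsilon\in(0,1)$. Let $\pi_i$ be the probability on $I_i$ proportional to $\varepsilon^{W(x)}$. Since $\mu_i\equiv i\pmod 2$,

$$\pi_i(\varphi)\to\frac{F^\varphi(\varepsilon)}{F(\varepsilon)},\qquad(-1)^i\,\pi_i\left((-1)^W\right)\to\frac{F(-\varepsilon)}{F(\varepsilon)}.\tag{9}$$

It remains to compare the walk with $\pi_i$. Put $I=I_i$, $H=H_{j_i}$ and $M_i=\lceil\varepsilon^{-100H}\rceil$.

The chain (1) is reversible with respect to $\varepsilon^W$, and $W(0)=0$. Hence $\Pr(Z_m=x)\le\varepsilon^{W(x)}$. By (T1), the walk reaches an end of $I$ before time $M_i$ with probability at most $2M_i\varepsilon^{188H}$, which tends to zero.

We may therefore replace the walk by the chain which rejects all moves out of $I$. Its stationary law is $\pi_i$. For $x<z_0$, its mean passage time from $x$ to $x+1$ is

$$\frac{2\sum_{x'\in I,\ x'\le x}\varepsilon^{W(x')}}{\min\{\varepsilon^{W(x)},\varepsilon^{W(x+1)}\}}\le2|I|\,\varepsilon^{-22H},$$

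by (T2). The same bound holds from $x$ to $x-1$ when $x>z_0$. Thus the mean hitting time of $z_0$ from any site of $I$ is at most $\tau:=2|I|^2\varepsilon^{-22H}$.

Let $\psi$ be any function with $|\psi|\le1$. By the strong Markov property, the expected sum of $\psi$ over $M_i$ steps from any site differs by at most $2\tau$ from that starting at $z_0$. Comparing a start at 0 with a start distributed as $\pi_i$ gives

$$\left|\frac1{M_i}\sum_{m<M_i}\mathbb E[\psi(Z_m)]-\pi_i(\psi)\right|\le\frac{4\tau}{M_i}+o(1)\le8|I|^2\varepsilon^{78H}+o(1).$$

The right-hand side tends to zero by Eqs. (6) and (7). Together with Eq. (9), this proves Lemma 1. ∎
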